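\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{conjecture}{Conjecture}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tk}{\tilde{\kappa}}

\begin{document}

\title{Resolving the Multiplicities of Eigenvalues of\\ Laplace-Beltrami Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Laplace-Beltrami operator with parameter $\alpha>0$ has a highly degenerate spectrum on the symmetric polynomials of degree $n$ in $m$ variables. It belongs to a family of $m$ commuting operators whose joint spectrum is simple. We ask how many of these operators, taken in order, are needed to identify an eigenfunction. The answer depends on the arithmetic nature of $\alpha$. Put $M=\min\{m,\sqrt n\}$. Up to powers of $\log n$, a uniformly chosen eigenfunction needs $M^{1/2}$ operators if $\alpha$ is algebraic and $M^{1/3}$ operators if $\alpha$ is transcendental. For transcendental $\alpha$ the whole spectrum becomes simple at $M^{1/2}$, again up to logarithms; for algebraic $\alpha$ we give only bounds on this last threshold. In particular, almost every irreducible character of the symmetric group $S_n$, under the uniform or the Plancherel measure, is identified by its normalized values on the cycles of length at most $n^{1/4+o(1)}$, and the exponent $1/4$ is optimal. The same method shows that almost all solutions of Vinogradov's system of degree $k$ in $2s$ variables from $\{1,\dots,X\}$ are trivial whenever $s\le ck^2/(\log X)^4$, where $c$ is an absolute constant.
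\end{abstract}

\section{Introduction}

Fix $\alpha>0$ and let the Laplace-Beltrami operator
\begin{equation*}
\Delta_{\alpha}=\frac{\alpha}{2}\sum_{i=1}^m y_i^2\frac{\partial^2}{\partial y_i^2}+\sum_{i\ne j}\frac{y_i^2}{y_i-y_j}\frac{\partial}{\partial y_i}
\end{equation*}
act on the homogeneous symmetric polynomials of degree $n$ in $m$ variables. The Jack polynomials form an eigenbasis. They are indexed by the set $\PP_n(m)$ of partitions $\kappa=(\kappa_1\ge\kappa_2\ge\cdots)$ of $n$ into at most $m$ parts, and the eigenvalues are
\begin{equation}\label{lambda}
\lambda_\kappa=\Big(m-\frac\alpha2\Big)n+\sum_{i}\Big(\frac\alpha2\kappa_i-i\Big)\kappa_i .
\end{equation}
Jiang and Wang (2016) proposed to study this spectrum by choosing $\kappa$ at random, and found limit laws for it under uniform, Jack and Plancherel measures.

Such laws describe the spectrum on a large scale. On a small scale its main feature is degeneracy. The right side of \eqref{lambda} takes at most $n^4$ values, while the logarithm of the number of partitions of $n$ is of order $\sqrt n$. The classical way to remove the degeneracy is to use the Sekiguchi operators, which are the integrals of motion of the Calogero-Sutherland system. These are $m$ commuting differential operators, of orders $1,\dots,m$. The eigenvalue of the $r$th one on a Jack polynomial is the $r$th elementary symmetric function of the numbers $\alpha\kappa_i+m-i$; see Macdonald (1995), Chapter VI. By Newton's identities, the first $k$ of these eigenvalues carry the same information as
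\begin{equation}\label{I}
I_r(\kappa)=\sum_{i\ge1}\big[(\alpha\kappa_i-i)^r-(-i)^r\big],\qquad 1\le r\le k .
\end{equation}
Here $I_1=\alpha n$ records the degree, and $I_2$ records $\lambda_\kappa=(m-\frac\alpha2)n+I_2/(2\alpha)$.

In this paper we ask how far along this family one has to go. Write $\kappa\sim_k\tk$ if $I_r(\kappa)=I_r(\tk)$ for all $1\le r\le k$. For $\kappa\in\PP_n(m)$ set
\begin{align*}
d(\kappa)&=\min\{k\ge1;\ \text{no other }\tk\in\PP_n(m)\text{ satisfies }\tk\sim_k\kappa\},\\
D(n,m)&=\max\{d(\kappa);\ \kappa\in\PP_n(m)\}.
\end{align*}
So $d(\kappa)$ operators make the joint eigenvalue of $\kappa$ simple, and $D(n,m)$ operators make the whole spectrum simple. Newton's identities give $D(n,m)\le m$. We assume $m\le n$; the case $m=n$ is that of all partitions of $n$, or of infinitely many variables. Throughout,
\[
M=\min\{m,\sqrt n\}.
\]
Up to powers of $\log n$, our results are as follows.
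\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & $d(\kappa)$ for a uniform $\kappa$ & $D(n,m)$\\ \hline
$\alpha$ transcendental & $M^{1/3}$ & $M^{1/2}$\\
$\alpha$ algebraic & $M^{1/2}$ & between $M^{1/2}$ and $\min\{m,n^{1/3}\}$
\end{tabular}
\end{center}

The question has been studied for $\alpha=1$ and $m=n$. In that case $\kappa\sim_k\tk$ means that the two normalized irreducible characters of $S_n$ agree on all cycles of length at most $k$. Hence $D(n,n)$ is the least $k$ for which the class sums of these cycles generate the center of the group algebra. Katriel (1997) related this number to the Prouhet-Tarry-Escott problem. Kemp and Ramgoolam (2020) came to it from the problem of distinguishing half-BPS states by their conserved charges, and found by computer that $k=6$ suffices for $n\le79$. A heuristic argument of Ben Geloun and Ramgoolam (2023) points to the exponent $1/4$. The best earlier upper bound that we know of, for all or for almost all partitions, is the bound $O(\sqrt n)$ that follows from Newton's identities. We know of no earlier work for other $\alpha$.

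The lower bounds in the table come from the pigeonhole principle. The upper bounds in the first column rest on the following idea. The first $k$ eigenvalues determine the signed number of corners of the Young diagram in every residue class modulo $p$, for many primes $p$ of order $k$. There are $p$ classes if $\alpha$ is algebraic, but $p^2$ classes if $\alpha$ is transcendental. Averaging these counts over $p$ returns the corners themselves, plus an error that is small for a random diagram.

Several ingredients have been used before. Bombieri and Vaaler (1987) and Boyd (1997) use the fact that an integer polynomial of small height with a zero of high order at $1$ must vanish at roots of unity. Scott (1997) uses residue classes modulo small primes to reconstruct sequences, and averaging over coprime moduli is familiar in sparse Fourier recovery [e.g., Iwen (2010)]. Our bounds for all partitions use polynomials with a peak at an end of an interval, in the manner of Krasikov and Roditty (1997) and Borwein {\it et al}.\ (1999).

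\medskip
{\bf Organization of the paper:} Sections \ref{s:unif} and \ref{s:plan} treat the uniform and the Plancherel measures. Section \ref{s:all} treats the whole spectrum and contains two conjectures. Section \ref{s:vin} states the result on Vinogradov's system. The proofs are in Section \ref{s:proofs}, apart from two routine lemmas that are proved in Section \ref{s:app} (Appendix).

\medskip
{\bf Notation:} The letters $c,C$ denote positive constants that may change from line to line and, unless we say otherwise, depend only on $\alpha$. We write $f\asymp g$ if $cg\le f\le Cg$. The conjugate of $\kappa$ is $\kappa'$. For a finitely supported signed measure $\mu$, we write $\|\mu\|$ for its total variation and $\mu(F)$ for the integral of $F$. We say that $\mu$ annihilates $F$ if $\mu(F)=0$. The ring of $p$-adic integers is $\Z_p$.

\subsection{Threshold under uniform distribution}\label{s:unif}

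Our main result covers the restricted and the unrestricted uniform measures together.

\begin{theorem}\label{t:unif}
Fix $\alpha>0$ and $A>0$. Set $\gamma=1/2$ if $\alpha$ is algebraic and $\gamma=1/3$ if $\alpha$ is transcendental. There are $c=c(\alpha)>0$ and $C=C(\alpha,A)$ such that the following holds for all $2\le m\le n$, when $\kappa$ is uniformly distributed on $\PP_n(m)$.

(i) With probability at least $1-n^{-A}$, we have $d(\kappa)\le CM^{\gamma}(\log n)^3$.

(ii) If $1\le k\le c\,(M/\log n)^{\gamma}$, then with probability at least $1-4\cdot2^{-M/2}$ there are at least $2^{M/4}$ partitions $\tk\in\PP_n(m)$ with $\tk\sim_k\kappa$.

Consequently, if $n\to\infty$ and $\log m/\log\log n\to\infty$, then $\log d(\kappa)/\log M\to\gamma$ in probability.
\end{theorem}

Thus the typical multiplicity falls from exponentially large in $M$ to one while $k$ grows by a power of $\log n$. For a uniform partition of $n$ with no restriction on its length, this happens at
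\[
k=n^{1/4+o(1)}\ \ \text{if $\alpha$ is algebraic},\qquad k=n^{1/6+o(1)}\ \ \text{if $\alpha$ is transcendental}.
\]

\noindent\textbf{Comments}. The first case includes the Schur and the zonal polynomials. The second case is the same as treating $\alpha$ as an indeterminate, as is usual in the theory of Jack polynomials. The proof of (i) gives a rule for recovering $\kappa$ from its eigenvalues; see \eqref{decode}. Theorem \ref{t:unif} is proved in Section \ref{p:unif}.

\subsection{Threshold under Plancherel distribution}\label{s:plan}

The Plancherel measure gives a partition $\kappa$ of $n$ the probability $\dim(\kappa)^2/n!$. For this measure and algebraic $\alpha$ we locate the threshold within a factor of order $\sqrt{\log n}$.

\begin{theorem}\label{t:plan}
Let $m=n\ge2$. For every $\alpha>0$ and every partition $\kappa$ of $n$,
\begin{equation}\label{box}
d(\kappa)\le C(\kappa_1+\kappa_1')^{1/2}.
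\end{equation}
If $\alpha$ is algebraic and $\kappa$ follows the Plancherel measure, then, as $n\to\infty$,
\[
P\big(c\,n^{1/4}(\log n)^{-1/2}\le d(\kappa)\le Cn^{1/4}\big)\to1 .
\]
\end{theorem}

The proof is given in Section \ref{p:plan}.

\subsection{Threshold for the whole spectrum}\label{s:all}

\begin{theorem}\label{t:all}
Let $n\ge4$ and $2\le m\le n$. For every $\alpha>0$,
\begin{equation}\label{allgen}
c\,(M/\log M)^{1/2}\le D(n,m)\le\min\big\{m,\ C(n\log n)^{1/3}\big\}.
\end{equation}
If $\alpha$ is transcendental, then also $D(n,m)\le CM^{1/2}\log n$.
\end{theorem}

For transcendental $\alpha$ and $m=n$ there are therefore two different thresholds. Almost all joint eigenvalues become simple at $n^{1/6+o(1)}$, and the last multiplicity disappears at $n^{1/4+o(1)}$. Theorem \ref{t:all} is proved in Section \ref{p:all}.

For algebraic $\alpha$ we do not determine the exponent of $D(n,n)$; the theorem only lowers the upper bound from $1/2$ to $1/3$. When $\alpha=1$, the relation $\kappa\sim_k\tk$ says that the integers $\kappa_i-i$ and $\tk_i-i$ solve the Prouhet-Tarry-Escott problem of degree $k$. Closing the gap would require information on solutions with far fewer than $k^2$ terms, about which little is known [see Borwein and Ingalls (1994)]. We leave two problems open. For $\alpha=1$ the first agrees with the heuristic of Ben Geloun and Ramgoolam (2023).

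\begin{conjecture}
If $\alpha>0$ is algebraic, then $D(n,n)=n^{1/4+o(1)}$.
\end{conjecture}

\begin{conjecture}
If $\alpha>0$ is transcendental, $m=n$ and $\kappa$ follows the Plancherel measure, then $\log d(\kappa)/\log n\to1/6$ in probability.
\end{conjecture}

\subsection{A new result on equal sums of powers}\label{s:vin}

Let $J_{s,k}(X)$ be the number of pairs $x,y\in\{1,\dots,X\}^s$ that solve Vinogradov's system
\begin{equation}\label{vin}
x_1^r+\cdots+x_s^r=y_1^r+\cdots+y_s^r,\qquad 1\le r\le k .
\end{equation}
Let $J^0_s(X)$ be the number of trivial solutions, those in which $y$ is a rearrangement of $x$. Bourgain {\it et al}.\ (2016) and Wooley (2019) proved that $J_{s,k}(X)\le C(k,\epsilon)X^{s+\epsilon}$ for $s\le k(k+1)/2$. This is a statement about fixed $k$ and large $X$. In our problem $k$ can be a power of $X$, so the dependence on $k$ is essential. The residue classes used for Theorem \ref{t:unif} also give an estimate in this range.

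\begin{theorem}\label{t:vin}
There is an absolute constant $c>0$ such that, for all positive integers $s,k$ and $X\ge3$ with $s\le ck^2/(\log X)^4$,
\[
J^0_s(X)\le J_{s,k}(X)\le(1+e^{-k})\,J^0_s(X).
\]
\end{theorem}

The theorem goes beyond the trivial range $s\le k$ exactly when $k$ exceeds a constant times $(\log X)^4$, so it says nothing new for fixed $k$. The condition on $s$ is optimal up to the logarithms. Indeed, the Cauchy-Schwarz inequality gives $J_{s,k}(X)\ge X^{2s}/\prod_{r\le k}(sX^r)$, and $J_s^0(X)\le s^sX^s$. Hence $J_{s,k}(X)\ge X^{k^2/2}J^0_s(X)$ when $s\ge4k^2$ and $X\ge s^2$.

\section{Proofs}\label{s:proofs}

We begin with Theorem \ref{t:vin}, since its two lemmas are needed afterwards.

\subsection{Proof of Theorem \ref{t:vin}}

The first lemma passes from moments to residue classes. Its proof uses a modulus-amplifying polynomial, as in Beigel and Tarui (1994).

\begin{lemma}\label{l:res}
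Let $p$ be a prime and $e\in\{1,2\}$. Let $\mu$ be a finitely supported, integer-valued measure on $\Z_p^e$ with $\|\mu\|<p^3$. If $\mu$ annihilates all integer polynomials of degree at most $18p$, then $\mu$ gives mass $0$ to every coset of $(p\Z_p)^e$.
\end{lemma}

\begin{proof}
Take a point $a\in\Z^e$ of the coset and put $\chi(x)=\prod_{j\le e}(1-(x_j-a_j)^{p-1})$. By Fermat's theorem, $\chi$ is congruent modulo $p$ to the indicator of the coset. Hence $1-(1-\chi^3)^3$ is congruent to this indicator modulo $p^3$. Its degree is at most $18p$. So the mass of the coset is an integer that is divisible by $p^3$ and smaller than $p^3$ in absolute value.
\end{proof}

\begin{lemma}\label{l:cheb}
For $L\ge1$ and an integer $r\ge1$ there is a polynomial $G_{r,L}$ of degree $r$ such that $G_{r,L}(0)\ge\frac12e^{r/\sqrt L}$, $|G_{r,L}(u)|\le1$ for $1\le u\le L+1$, and $|G_{r,L}(u)|\le(4u/L)^r$ for $u\ge L+1$.
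\end{lemma}

\begin{proof}
Take $G_{r,L}(u)=T_r(1-2(u-1)/L)$, where $T_r$ is the Chebyshev polynomial. For $y\ge1$ we have $\frac12(y+\sqrt{y^2-1})^r\le|T_r(\pm y)|\le(2y)^r$. Also $1+2/\sqrt L\ge e^{1/\sqrt L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:vin}]
All constants in this proof are absolute, and $c$ is the small constant in the statement. To a solution of \eqref{vin} attach the measure $\mu=\sum_i(\delta_{x_i}-\delta_{y_i})$. It annihilates all polynomials of degree at most $k$, and it is zero exactly when the solution is trivial. For a nontrivial solution write $\|\mu\|=2w$. Newton's identities give $k<w\le s$, and interpolation gives $k<X$. So we may assume that $k<s$ and $k<X$. Then $k>1/c$ is large, and $s\le k^2<X^2$.

{\it Step 1: the case $s>X/20$.} Here $k/\sqrt X\ge(20c)^{-1/2}(\log X)^2$, so that $G_{k,X}(0)>2X^2>\|\mu\|$. If $u_0$ is the smallest point in the support of $\mu$, then $\mu$ cannot annihilate $G_{k,X}(u-u_0)$. Hence all solutions are trivial. From now on $s\le X/20$.

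{\it Step 2: a reproducing formula.} Let $\RR$ be the set of primes in $(Q,2Q]$, where $Q=k/36$. Since $Q^3>2s$, Lemma \ref{l:res} shows that $\mu(v+p\Z)=0$ for all $v\in\Z$ and $p\in\RR$. For $u\ne0$ let $f(u)$ be the proportion of primes in $\RR$ that divide $u$, and let $f(0)=0$. Averaging over $p$ gives
\begin{equation}\label{repro}
\mu(\{v\})=-\sum_u\mu(\{u\})f(u-v).
\end{equation}
An integer with $0<|u|<X$ has at most $\log X/\log Q$ prime factors in $\RR$, and $|\RR|\asymp Q/\log Q$. Therefore $0\le f(u)\le b:=C_0(\log X)/k$ for $|u|<X$, with some $C_0\ge1$.

{\it Step 3: there are few possible $\mu$.} We apply Maurey's sampling argument [Pisier (1981)] to \eqref{repro}. Draw $t=\lceil64w^2b^2\log X\rceil$ independent points $U_j$ from the probability measure $|\mu|/(2w)$, and let $\epsilon_j$ be the sign of $\mu$ at $U_j$. For $1\le v\le X$ the variable
\[
-\frac{2w}{t}\sum_{j=1}^t\epsilon_jf(U_j-v)
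\]
has mean $\mu(\{v\})$. By Hoeffding's inequality, it differs from its mean by $1/2$ or more with probability at most $2\exp(-t/(32w^2b^2))\le2X^{-2}$. So for some list $(U_j,\epsilon_j)_{j\le t}$, rounding to the nearest integer recovers $\mu(\{v\})$ for every $1\le v\le X$. As $wb\ge1$, the number of possible $\mu$ with $\|\mu\|=2w$ is at most
\[
(2X)^t\le\exp\big(Cw^2(\log X)^4/k^2\big)\le e^{Ccw}\le2^w .
\]

{\it Step 4: counting solutions.} Write $(s)_w=s(s-1)\cdots(s-w+1)$. A given $\mu$ comes from at most $(s)_w^2J^0_{s-w}(X)$ solutions: we place its positive part in $x$ and its negative part in $y$, and the other coordinates form a trivial solution. Moreover $J^0_j(X)\ge j(X-j+1)J^0_{j-1}(X)$, because a new value can be appended to $x$ and inserted anywhere in $y$. Hence
\[
(s)_w^2J^0_{s-w}(X)\le\Big(\frac{s}{X-s}\Big)^wJ^0_s(X)\le19^{-w}J^0_s(X).
\]
The theorem follows, since $\sum_{w>k}(2/19)^w\le e^{-k}$.
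\end{proof}

\subsection{Proof of Theorem \ref{t:unif}}\label{p:unif}

For a polynomial $F(x,y)$ put
\[
L_\kappa(F)=\sum_{i\ge1}\big[F(\kappa_i,i)-F(0,i)\big].
\]
Then
\[
I_r(\kappa)=L_\kappa\big((\alpha x-y)^r\big)=\sum_{j=1}^r(-1)^{r-j}\binom rjL_\kappa(x^jy^{r-j})\,\alpha^j ,
\]
and the numbers $L_\kappa(x^jy^{r-j})$ are integers. Therefore the condition
\begin{equation}\label{mixed}
L_\kappa(F)=L_{\tk}(F)\quad\text{for all $F$ of degree at most $k$}
\end{equation}
implies $\kappa\sim_k\tk$ for every $\alpha$, and it is equivalent to $\kappa\sim_k\tk$ if $\alpha$ is transcendental.

\begin{lemma}\label{l:count}
For $k\ge1$ and $n\ge2$, the relation $\sim_k$ has at most $\exp(Ck^{1/\gamma}\log n)$ classes on $\PP_n(n)$.
\end{lemma}

\begin{proof}
The class of $\kappa$ is determined by at most $k^2$ integers $L_\kappa(x^jy^{r-j})$, all in $[0,n^{k+1}]$. This settles the transcendental case. If $\alpha$ is algebraic, choose an integer $a\ge1$ such that $a\alpha$ is an algebraic integer. Then $a^rI_r(\kappa)$ is an algebraic integer of $\Q(\alpha)$ whose conjugates are all bounded by $(Cn)^{r+1}$. There are at most $\exp(Cr\log n)$ such numbers. Now multiply over $r\le k$.
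\end{proof}

We next encode a partition by its corners. The boundary of the diagram of $\kappa$ is the lattice path that comes from infinity along the $x$-axis and then passes through $(\kappa_1,0)$, $(\kappa_1,1)$, $(\kappa_2,1)$, $(\kappa_2,2),\dots$. At each unit step of this path, $u=\alpha x-y$ decreases by $\alpha$ or by $1$. Define a measure on the group $\Gamma=\alpha\Z+\Z$ by
\begin{equation}\label{rho}
\rho_\kappa=-\delta_{\alpha\kappa_1}+\sum_{i\ge1}\big(\delta_{\alpha\kappa_i-i}-\delta_{\alpha\kappa_{i+1}-i}\big).
\end{equation}
It puts the masses $-1,+1,\dots,+1,-1$ at the values of $u$ where the path turns, so it determines $\kappa$. A partition in $\PP_n(m)$ has at most $\min\{m,\sqrt{2n}\}$ different parts, and hence $\|\rho_\kappa\|\le4M$. Summation by parts gives
\begin{equation}\label{parts}
-F(\kappa_1,0)+\sum_{i\ge1}\big[F(\kappa_i,i)-F(\kappa_{i+1},i)\big]=L_\kappa\big(F(x,y)-F(x,y-1)\big)-F(0,0).
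\end{equation}
Taking $F$ to be a polynomial in $\alpha x-y$, we see that
\begin{equation}\label{moments}
\kappa\sim_k\tk\ \Longrightarrow\ \rho_\kappa-\rho_{\tk}\ \text{annihilates all polynomials of degree at most $k$}.
\end{equation}

Let $Q$ be large. We define a set $\RR$ of primes in $(Q,2Q]$ and a subgroup $\Gamma_p\subset\Gamma$ for each $p\in\RR$.
\begin{itemize}
\item If $\alpha$ is transcendental, $\RR$ consists of all these primes, and $\Gamma_p=p\Gamma$. Thus $\alpha x-y\in\Gamma_p$ if and only if $x\equiv y\equiv0\pmod p$.
\item If $\alpha$ is algebraic, $\RR$ consists of those that split completely in the Galois closure of $\Q(\alpha)$. For each of them fix an embedding $\Q(\alpha)\to\Q_p$. Since $Q$ is large, it sends $\alpha$ to a unit $\alpha_p$ of $\Z_p$. Let $\Gamma_p$ be the set of elements of $\Gamma$ that are sent into $p\Z_p$. Thus $\alpha x-y\in\Gamma_p$ if and only if $\alpha_px\equiv y\pmod p$.
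\end{itemize}
By the prime number theorem and Chebotarev's density theorem, $|\RR|\ge cQ/\log Q$ in both cases.

\begin{lemma}\label{l:primes}
(a) Let $\kappa,\tk\in\PP_n(m)$, $Q^3\ge8M$ and $k\ge36Q$. If $\kappa\sim_k\tk$, then $\rho_\kappa(v+\Gamma_p)=\rho_{\tk}(v+\Gamma_p)$ for all $v\in\Gamma$ and $p\in\RR$.

(b) There is $C_1=C_1(\alpha)$ such that a nonzero number $u=\alpha x-y$, with integers $|x|,|y|\le2n$, belongs to $\Gamma_p$ for at most a proportion $C_1(\log n)/Q$ of the primes $p\in\RR$.
\end{lemma}

\begin{proof}
(a) If $\alpha$ is algebraic, carry $\rho_\kappa-\rho_{\tk}$ to $\Z_p$ by the embedding, and apply \eqref{moments} and Lemma \ref{l:res} with $e=1$. If $\alpha$ is transcendental, identify $\alpha x-y$ with $(x,y)\in\Z^2$. By \eqref{mixed} and \eqref{parts}, $\rho_\kappa-\rho_{\tk}$ annihilates all polynomials in $(x,y)$ of degree at most $k$. Apply Lemma \ref{l:res} with $e=2$.

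(b) It suffices to find a nonzero integer of size at most $n^C$ that is divisible by every $p$ with $u\in\Gamma_p$. For transcendental $\alpha$ take $\gcd(x,y)$. For algebraic $\alpha$, with minimal polynomial $H\in\Z[t]$, take the value of the binary form $x^{\deg H}H(y/x)$. It is divisible by $p$ when $y\equiv\alpha_px$, because $H(\alpha_p)=0$. It is nonzero: it is a nonzero multiple of $u$ if $\deg H=1$, and otherwise $H$ has no rational root.
\end{proof}

A variable $g$ is geometric with ratio $\theta$ if $P(g=t)=(1-\theta)\theta^t$ for integers $t\ge0$. For a function $\pi$ on $\Z$ write $\nabla\pi(x)=\pi(x)-\pi(x-1)$.

\begin{lemma}\label{l:smooth}
Let $S$ be a finite, possibly empty, sum of independent geometric variables whose ratios add up to $\tau$. Put $\pi(x)=P(S=x)$. Then, for all integers $x$ and $p\ge1$,
\[
\|\nabla^3\pi\|_1\le C(1+\tau)^{-3/2}\quad\text{and}\quad P(S\equiv x\bmod p)\le\frac1p+C(1+\tau)^{-1/2}.
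\]
\end{lemma}

\begin{proof}
We extract a Bernoulli part, as in McDonald (1979). Pair the values $2t$ and $2t+1$. This writes a geometric variable with ratio $\theta$ as $Y+\xi B$, where $B$ is a fair bit independent of $(Y,\xi)$, and $\xi\in\{0,1\}$ has mean $2\theta/(1+\theta)\ge\theta$. Given all the pairs $(Y,\xi)$, the law of $S$ is a translate of the binomial law $\beta_N$ with parameters $N=\sum\xi$ and $1/2$. By unimodality, $\|\nabla\beta_N\|_1=2\max\beta_N\le C(1+N)^{-1/2}$. Writing $\beta_N$ as a convolution of three binomial laws of nearly equal size, we get $\|\nabla^3\beta_N\|_1\le C(1+N)^{-3/2}$. Chernoff's bound gives $P(N<\tau/2)\le e^{-\tau/8}$. This proves the first assertion, and also $\|\nabla\pi\|_1\le C(1+\tau)^{-1/2}$. The second assertion follows because the probabilities of two residue classes differ by at most $\|\nabla\pi\|_1$.
\end{proof}

The next two lemmas are proved in the Appendix. The first is the conditioning device of Fristedt (1993), in a form that is uniform in $m$. The second is an inequality of John-Nirenberg type.

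\begin{lemma}\label{l:cond}
If $M$ exceeds an absolute constant, there is $q=e^{-h}$ with $h\asymp M/n$ and $\sum_{i\le m}q^i\le CM$ that has the following property. Let $g_1,\dots,g_m$ be independent and geometric with ratios $q,q^2,\dots,q^m$, and put $\kappa_i=g_i+\cdots+g_m$. Then $P(\sum_i\kappa_i=n)\ge c/n$, and conditionally on this event $\kappa$ is uniform on $\PP_n(m)$.
\end{lemma}

\begin{lemma}\label{l:tail}
Let $\FF_m\subset\FF_{m-1}\subset\cdots\subset\FF_0$ be $\sigma$-fields, let $z_i$ be $\FF_{i-1}$-measurable, and put $Z_j=z_1+\cdots+z_j$. Suppose that $|z_j|\le\eta$ and $E(Z_j^2\mid\FF_j)\le\eta^2$ for all $j$, where $\eta>0$. Then $P(|Z_m|\ge5l\eta)\le3^{-l}$ for every integer $l\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:unif}]
We start with (ii). Choose $\kappa_i-\kappa_{i+1}\in\{0,1\}$ freely for $2\le i\le\lfloor M\rfloor$, let all later parts be zero, and choose $\kappa_1$ to make the total $n$. This shows $|\PP_n(m)|\ge2^{M-2}$. If $c$ is small, Lemma \ref{l:count} gives at most $2^{M/4}$ classes. The classes of size less than $2^{M/4}$ therefore contain at most $2^{M/2}$ partitions in all, and (ii) follows.

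Now we prove (i). Put
\[
Q=C_2M^\gamma(\log n)^3,\qquad b=C_1(\log n)/Q ,
\]
where $C_2=C_2(\alpha,A)\ge2$ will be chosen large. The constants $C$ below do not depend on $C_2$. Since $d(\kappa)\le m\le n$, we may assume that $M$ is large and that $n$ is large in terms of $C_2$.

{\it Step 1: the rule for recovering $\kappa$.} Let $\sigma_\kappa$ be the convolution of $\rho_\kappa$ with $\delta_0-3\delta_\alpha+3\delta_{2\alpha}-\delta_{3\alpha}$. This convolution is injective on finitely supported measures, as one sees from the leftmost atom. So $\sigma_\kappa$ determines $\kappa$. For $\kappa\in\PP_n(m)$ it is supported in
\[
\Gamma_0=\{\alpha x-y;\ x,y\in\Z,\ 0\le x\le n+3,\ 0\le y\le n\}.
\]
Put $f(0)=0$ and
\[
f(u)=\min\Big\{b,\ \frac{1}{|\RR|}\#\{p\in\RR;\ u\in\Gamma_p\}\Big\}\quad\text{for }u\in\Gamma\setminus\{0\}.
\]
For $v\in\Gamma_0$ put
\[
\varphi_v(u)=\sum_{t=0}^3(-1)^t\binom3tf(u+t\alpha-v),
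\]
so that $|\varphi_v|\le4b$. By Lemma \ref{l:primes}(b), the truncation at $b$ has no effect on differences of points of $\Gamma_0$. Hence, for $\kappa\in\PP_n(m)$ and $v\in\Gamma_0$,
\begin{equation}\label{decode}
\frac1{|\RR|}\sum_{p\in\RR}\sigma_\kappa(v+\Gamma_p)=\sigma_\kappa(\{v\})+\rho_\kappa(\varphi_v).
\end{equation}
Call $\kappa$ {\it good} if $|\rho_\kappa(\varphi_v)|<1/2$ for all $v\in\Gamma_0$. For a good $\kappa$, the mass $\sigma_\kappa(\{v\})$ is the integer nearest to the left side of \eqref{decode}. Let $k=\lceil36Q\rceil$. By Lemma \ref{l:primes}(a), that left side depends only on the class of $\kappa$ under $\sim_k$. So a class contains at most one good partition. In a class with two or more elements, at least half of them are then not good. Since the measure is uniform,
\begin{equation}\label{twice}
P(d(\kappa)>k)\le2P(\kappa\text{ is not good}).
\end{equation}

{\it Step 2: passing to independent variables.} In Steps 2--4, $\kappa$ is the unconditioned random partition of Lemma \ref{l:cond}. Fix $v=\alpha x_v-y_v\in\Gamma_0$ and put
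\[
z_i=\varphi_v(\alpha\kappa_i-i)-\varphi_v(\alpha\kappa_{i+1}-i),\qquad Z_j=z_1+\cdots+z_j .
\]
By \eqref{rho}, $|\rho_\kappa(\varphi_v)-Z_m|\le4b$. Let $\FF_j$ be generated by $g_{j+1},\dots,g_m$. Then $z_i$ is $\FF_{i-1}$-measurable and $|z_i|\le8b$. For $0\le i\le j$ put
\[
S_{ij}=g_{i+1}+\cdots+g_j,\qquad \tau_{ij}=q^{i+1}+\cdots+q^j\le CM .
\]
We will use two observations, for $1\le i\le j$. First, $z_i=0$ unless $g_i>0$, and this event has probability $q^i$. Second, given $\FF_j$ and $g_i$, each of the two terms of $z_i$ has the form $\varphi_v(\alpha(x_0+S_{ij})-i)$, where $x_0$ is a known integer and $S_{ij}$ has its unconditional law.

{\it Step 3: conditional means.} If $\pi$ is the law of $S_{ij}$, then
\[
E\varphi_v(\alpha(x_0+S_{ij})-i)=\sum_x\nabla^3\pi(x)\,f(\alpha(x_0+x)-i-v).
\]
By Lemma \ref{l:smooth}, $|E(z_i\mid\FF_j)|\le Cbq^i(1+\tau_{ij})^{-3/2}$. Since $\tau_{i-1,j}-\tau_{ij}=q^i\le1$, we may compare the sum over $i$ with an integral:
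\begin{equation}\label{mean}
|E(Z_j\mid\FF_j)|\le Cb\int_0^\infty(1+t)^{-3/2}\,dt\le Cb .
\end{equation}
The third difference in Step 1 was introduced to make this integral converge.

{\it Step 4: conditional second moments.} We claim that
\begin{equation}\label{visits}
\sum_{i\le j}E(|z_i|\mid\FF_j)\le CM^\gamma .
\end{equation}
Put $\psi(t)=Q^{-1}+(1+t)^{-1/2}$. For $p\in\RR$, the event $\alpha(x_0+S_{ij})-i-v\in\Gamma_p$ confines $S_{ij}$ to one residue class modulo $p$. By Lemma \ref{l:smooth} it has probability at most $C\psi(\tau_{ij})$, whatever the integer $x_0$ is.

If $\alpha$ is algebraic, the left side of \eqref{visits} is therefore at most
\[
C\sum_{i\le j}q^i\psi(\tau_{ij})\le C\int_0^{CM}\psi(t)\,dt\le C\Big(\frac MQ+\sqrt M\Big)\le CM^{1/2}.
\]

If $\alpha$ is transcendental, the event is also impossible unless $i\equiv y_v\pmod p$. So the left side of \eqref{visits} is at most
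\[
C\max_{p\in\RR}\ \sum_{i\le j,\ i\equiv y_v\,(\mathrm{mod}\ p)}q^i\psi(\tau_{ij}).
\]
At most one term of this sum has $i>j-p$. We have $hp\le1$ for large $n$, so the other terms satisfy $q^i\le C(\tau_{ij}-\tau_{i+p,j})/p$. As $\psi$ is decreasing, the sum is at most
\[
2+\frac CQ\int_0^{CM}\psi(t)\,dt\le C\Big(1+\frac M{Q^2}+\frac{\sqrt M}{Q}\Big)\le CM^{1/3}.
\]
This proves \eqref{visits} in both cases. From \eqref{mean} and \eqref{visits},
\[
E(Z_j^2\mid\FF_j)=\sum_{i\le j}E\big(z_i^2+2z_iE(Z_{i-1}\mid\FF_{i-1})\,\big|\,\FF_j\big)\le CbM^\gamma\le\frac{C}{C_2(\log n)^2}.
\]

{\it Step 5: conclusion.} Lemma \ref{l:tail} now applies with $\eta=C/(\sqrt{C_2}\log n)$. Take $l=\lfloor1/(20\eta)\rfloor$. If $C_2$ is large, we get $P(|Z_m|\ge1/4)\le n^{-A-4}$, and also $4b<1/4$. There are at most $Cn^2$ points $v\in\Gamma_0$, and conditioning on $\sum_i\kappa_i=n$ multiplies probabilities by at most $Cn$. Hence a uniform element of $\PP_n(m)$ fails to be good with probability at most $Cn^{-A-1}$. Together with \eqref{twice} this proves (i).

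Finally, if $\log m/\log\log n\to\infty$, then $\log n=M^{o(1)}$, and the last assertion follows from (i) and (ii).
\end{proof}

\subsection{Proof of Theorem \ref{t:plan}}\label{p:plan}

Put $\delta=\min\{\alpha,1\}$.

\begin{lemma}\label{l:peak}
Let $\kappa\ne\tk$ be partitions of $n$ and $\mu=\rho_\kappa-\rho_{\tk}$. Each of the two extreme points of the support of $\mu$ has mass $\pm1$ and lies at distance at least $\delta$ from the rest of the support. If the support is contained in $[-X,X]$ with $X\ge1$, and $\kappa\sim_k\tk$, then $k\le C\sqrt X$.
\end{lemma}

\begin{proof}
Follow the two boundary paths up to the first vertex that they leave by different steps, and let $u_0$ be the value of $u$ there. Exactly one path turns at this vertex, so $\mu(\{u_0\})=\pm1$, and $\mu$ has no mass to the right of $u_0$. On either path, the $j$th vertex after this one has $u\le u_0-j\delta$. The same argument applies from the other end.

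For an integer $r\ge1$ consider the polynomial
\[
K(t)=\Big(\frac{1-T_r(1-t/X)}{r^2t/X}\Big)^2 ,
\]
of degree $2r-2$. We have $K(0)=1$, because $T_r'(1)=r^2$, and $0\le K(t)\le(2X/(r^2t))^2$ for $0<t\le2X$. In the integral of $K(u_0-u)$ against $\mu$, the point $u_0$ contributes $\pm1$. All other points together contribute at most $2\sum_{j\ge1}(2X/(r^2j\delta))^2$ in absolute value. This is less than $1$ for $r=\lceil C\sqrt X\rceil$. By \eqref{moments}, $k<2r-2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:plan}]
The largest absolute value of a point in the support of $\rho_\kappa$ is $X_\kappa=\max\{\alpha\kappa_1,\kappa_1'\}$. We first show that a few eigenvalues determine $X_\kappa$ up to a constant factor. Let $a_0>b_1>a_1>\cdots>b_j>a_j$ be the atoms of $\rho_\kappa$. The transition measure of Kerov (2000) is the probability measure $\sum_iw_i\delta_{a_i}$ defined by
\[
\sum_{i=0}^j\frac{w_i}{z-a_i}=\frac{\prod_{i=1}^j(z-b_i)}{\prod_{i=0}^j(z-a_i)}=\frac1z\exp\Big(-\sum_{r\ge1}\frac{\rho_\kappa(u^r)}{rz^r}\Big)
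\]
for large $z$. The weights $w_i$ are positive by interlacing. By \eqref{moments}, the first $k$ moments of this measure depend only on the class of $\kappa$ under $\sim_k$. Since $a_0-b_{i+1}>a_0-a_i$,
\[
w_0=\prod_{i=1}^j\frac{a_0-b_i}{a_0-a_i}\ge\frac{a_0-b_1}{a_0-a_j}\ge\frac{\delta}{(1+\alpha)n},
\]
and the same bound holds for $w_j$.

Suppose that $\tk\ne\kappa$ and $\tk\sim_k\kappa$ with $k\ge r:=2\lceil\log n\rceil$. Comparing the $r$th moments gives $(c/n)X_{\tk}^r\le X_\kappa^r$, and so $X_{\tk}\le CX_\kappa$. Lemma \ref{l:peak} then yields $k\le C\sqrt{X_\kappa}$. As $\kappa_1+\kappa_1'\ge\sqrt n$, this proves \eqref{box}.

Vershik and Kerov (1985) proved that, under the Plancherel measure, $\kappa_1/\sqrt n$ and $\kappa_1'/\sqrt n$ tend to $2$ in probability, and that every partition has probability at most $e^{-c_0\sqrt n}$ for large $n$, where $c_0>0$ is absolute. The first fact and \eqref{box} give the upper bound. For algebraic $\alpha$, the second fact and Lemma \ref{l:count} give
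\[
P(d(\kappa)\le k)\le\exp(Ck^2\log n-c_0\sqrt n).
\]
This tends to $0$ if $k\le cn^{1/4}(\log n)^{-1/2}$ with $c$ small.
\end{proof}

\subsection{Proof of Theorem \ref{t:all}}\label{p:all}

\begin{proof}[Proof of Theorem \ref{t:all}]
{\it Step 1: the lower bound in \eqref{allgen}.} Let $l=\lfloor M\rfloor\ge2$. For $\epsilon_2,\dots,\epsilon_l\in\{0,1\}$ put $\kappa_i=l+1-i+\epsilon_i$ for $2\le i\le l$, and $\kappa_1=n-\kappa_2-\cdots-\kappa_l$. Since $n\ge l^2$, we have $\kappa_1\ge l\ge\kappa_2$, so this defines $2^{l-1}$ elements of $\PP_n(m)$. If $F$ has degree at most $k$, then $F(l+2-i,i)-F(l+1-i,i)$ is a polynomial in $i$ of degree less than $k$. Hence $\kappa_1$ and $L_\kappa(F)$ are determined by the sums $\sum_i\epsilon_ii^r$ with $0\le r<k$. These sums jointly take at most $l^{k^2}$ values. If $l^{k^2}<2^{l-1}$, two of our partitions satisfy \eqref{mixed}, and so $D(n,m)>k$.

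{\it Step 2: the upper bound in \eqref{allgen}.} We already know that $D(n,m)\le m$. Let $\kappa\ne\tk$ and $\kappa\sim_k\tk$. Let $X$ be the largest absolute value of a point in the support of $\mu=\rho_\kappa-\rho_{\tk}$, so that $X\le(1+\alpha)n$. If $X\le(n\log n)^{2/3}$, Lemma \ref{l:peak} gives $k\le C(n\log n)^{1/3}$.

Suppose that $X$ is larger and that $X$ itself is in the support; the case of $-X$ is the same with $x$ and $y$ interchanged. Every vertex of a boundary path has $xy\le n$. A turning point with $u\ge X/2$ thus has $y\le2\alpha n/X$, and a path turns at most twice for each $y$. So the support has at most $Cn/X$ points $u_j$ in $[X/2,X)$. The polynomial
\[
\Big(\frac{u+X}{2X}\Big)^r\prod_j\frac{u-u_j}{X-u_j}
\]
equals $1$ at $X$ and vanishes at the $u_j$. By Lemma \ref{l:peak}, it is bounded by $(3/4)^r(2X/\delta)^{Cn/X}$ on $[-X,X/2]$. Since $\|\mu\|\le8\sqrt n$, it is not annihilated by $\mu$ if $r$ is a large multiple of $(n/X)\log n$. By \eqref{moments}, $k\le C(n/X)\log n\le C(n\log n)^{1/3}$.

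{\it Step 3: transcendental $\alpha$.} Let $\kappa\ne\tk$ be in $\PP_n(m)$ with $\kappa\sim_k\tk$. Regard the diagram of $\kappa$ as the set of boxes $(x,y)$ with $1\le x\le\kappa_y$. Let $B$ be the symmetric difference of the two diagrams, with the sign $+$ on boxes of $\kappa$ and $-$ on boxes of $\tk$. It has at most $2n$ boxes, and boxes in one row or in one column have the same sign. Summing a polynomial over $x$ raises its degree by at most one, so \eqref{mixed} gives
\begin{equation}\label{boxes}
\sum_{(x,y)\in B}\pm F(x,y)=0\quad\text{whenever }\deg F<k .
\end{equation}
Let $y_0$ be the first row and $x_0$ the first column that meet $B$, and put $R=\max\{\kappa_{y_0},\tk_{y_0}\}$. Then $(R,y_0)\in B$, and every box of $B$ has $x\le R$ and $xy\le n$. Let $r=\lceil C\sqrt M\log n\rceil$, with $C$ so large that $G_{r,L}(0)>2n$ for all $1\le L\le4M$. Choose
\[
F(x,y)=\begin{cases}
G_{r,M}(y-y_0),&\text{if }m\le\sqrt n;\\
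G_{r,M}(x-x_0),&\text{if }m>\sqrt n\text{ and }R\le\sqrt n;\\
G_{r,4M}(y-y_0)\,(x/R)^r,&\text{if }m>\sqrt n\text{ and }R>\sqrt n.
\end{cases}
\]
The boxes in row $y_0$ (in the second case, column $x_0$) contribute more than $2n$ in absolute value to the sum in \eqref{boxes}. On every other box of $B$ we have $|F|\le1$. This is immediate from Lemma \ref{l:cheb}, except in the third case when $y-y_0>4M+1$. There $M=\sqrt n$ and
\[
|F(x,y)|\le\Big(\frac y{\sqrt n}\cdot\frac xR\Big)^r\le\Big(\frac{xy}n\Big)^r\le1 .
\]
So the sum in \eqref{boxes} is not zero, and $k\le\deg F\le2r$.
\end{proof}

\section{Appendix}\label{s:app}

\subsection{Proof of Lemma \ref{l:cond}}

We have $\sum_i\kappa_i=\sum_iig_i$, and the probability of a given $\kappa$ is proportional to $q^{\sum_i\kappa_i}$. So the conditional law is uniform for every $q$. Choose $h>0$ such that
\[
E\sum_{i\le m}ig_i=\sum_{i\le m}\frac{i}{e^{hi}-1}=n .
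\]
For large $n$ we have $h\le1$, and the sum is of order $M'/h$, where $M'=\min\{m,1/h\}$. Considering the cases $m\le1/h$ and $m>1/h$ separately, we find $M'\asymp M$ and $h\asymp M/n$. Also $\sum_{i\le m}q^i\le M'$.

Put $Y=\sum_{i=2}^mig_i$, so that $n-1/h\le EY\le n$. For $i\le1/h$, the variance of $ig_i$ is of order $h^{-2}$ and its third absolute central moment is $O(h^{-3})$. For $i>1/h$ these quantities are $O(i^2q^i)$ and $O(i^3q^i)$. Hence $\mathrm{Var}(Y)\asymp M/h^2$, and the third moments add up to $O(M/h^3)$. By the Berry-Esseen theorem, for $1\le t\le\sqrt M$,
\[
P(n-t/h\le Y\le n)\ge\frac{ct-C}{\sqrt M}.
\]
Fix an absolute constant $t$ with $ct-C\ge1$. Since $g_1$ is independent of $Y$,
\[
P(Y+g_1=n)\ge(1-q)e^{-t}M^{-1/2}\ge c/n .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{l:tail}}

By Chebyshev's inequality, $P(|Z_j|>2\eta\mid\FF_j)\le1/4$ for all $j$. Fix $j$ and let the index $i$ decrease from $j$ to $0$. The difference $Z_j-Z_i$ is $\FF_i$-measurable. Stop at the first $i$, if there is one, with $|Z_j-Z_i|>4\eta$. Given $\FF_i$, we then have $|Z_i|\le2\eta$, and hence $|Z_j|>2\eta$, with probability at least $3/4$. It follows that, given $\FF_j$, a stop occurs with probability at most $(1/4)/(3/4)=1/3$.

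Start at $j=m$ and begin again after each stop. The probability of $l$ stops is at most $3^{-l}$. The sum changes by at most $5\eta$ in each completed stage, and by at most $4\eta$ after the last one. Since $Z_0=0$, fewer than $l$ stops imply $|Z_m|<5l\eta$. \qed

\end{document}
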